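# A necessary and sufficient condition for the Kiefer approximation of empirical copula processes indexed by functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical (checkerboard) copula process in arbitrary dimension, indexed by a countable, uniformly bounded Donsker class of functions. The copula is assumed to have a density with finite weighted Fisher information, as do the Gaussian, Student and Clayton copulas. We prove that a Kiefer approximation with almost sure error $o(\sqrt{n\log\log n})$ exists if and only if the functions lie uniformly within $o(\sqrt{\log\log n/\log n})$ of their averages on the grid of mesh $1/n$, in $L^2$ and modulo additive functions. For a single bounded score function, the same condition is necessary and sufficient for the law of the iterated logarithm with its usual constant. In particular, some rank statistics with continuous scores are asymptotically normal and yet violate this law.

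*AMS Subject Classifications:* 60F15; 60F17; 62G30.

*Keywords:* Empirical copula; Kiefer process; rank statistics; law of the iterated logarithm.

## 1 Notations and Definitions

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$ and copula $\mathbb C$. The vectors $\mathbf U_i$ with coordinates $U_{ij}=F_j(X_{ij})$ have law $\mathbb C$. We write $\mathbb Cf=\int f\,d\mathbb C$, $\|\cdot\|_2$ for the norm of $L^2(\mathbb C)$, and $\|\cdot\|_{\mathcal F}$ for the supremum norm over a class $\mathcal F$. Set
$$\alpha_n(f)=n^{-1/2}\sum_{i\le n}\{f(\mathbf U_i)-\mathbb Cf\},\qquad \alpha_{nj}(t)=n^{-1/2}\sum_{i\le n}(\mathbb 1\{U_{ij}\le t\}-t).$$

A *$k$-cell* is a product of intervals $((l-1)/k,l/k]$. The operator $\Pi_k$ replaces a function by its Lebesgue average on each $k$-cell. Let $\mathbf R_i=(R_{i1},\dots,R_{id})$ be the vector of ranks of $\mathbf X_i$ among the first $n$ observations. We take for empirical copula $\mathbb C_n$ the checkerboard version, which spreads mass $1/n$ uniformly over the $n$-cell containing each $\mathbf R_i/n$. For bounded Borel $f$, the empirical copula process is
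$$\mathbb G_n(f)=\sqrt n(\mathbb C_nf-\mathbb Cf)=\sqrt n\Big\{\frac1n\sum_{i\le n}\Pi_nf(\mathbf R_i/n)-\mathbb Cf\Big\}.\tag{1}$$
Thus $\mathbb G_n(f)$ is the normalized linear rank statistic with score function $f$.

For indicators of orthants and smooth $\mathbb C$, the process (1) has an almost sure linear representation (Stute, 1984; Segers, 2012). Bouzebda and Zari (2008) approximated it by a single Kiefer process. They deduced a law of the iterated logarithm (L.I.L.) and pointed to rank statistics as an application. Strong laws for rank statistics go back to Sen and Ghosh (1974) and Lai (1975); see Sen (1981). These use regular scores, or a martingale structure available under a null hypothesis.

For classes of functions, weak convergence is known under smoothness or Hardy–Krause variation conditions (van der Vaart and Wellner, 2007; Radulović et al., 2017; Berghaus et al., 2017). Mainik (2015) explains why the usual method fails even for simple non-rectangular sets: their images under the marginal transformations form too large a class.

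For $\alpha_n$, no regularity of the functions is needed. By Dudley and Philipp (1983), every bounded Donsker class admits a Kiefer approximation precise enough to give the L.I.L. We show that this is false for $\mathbb G_n$, and we find the exact additional condition.

Put $w(t)=t(1-t)$. We assume throughout the following condition.

**(F)** $\mathbb C$ has a density $c$, and $\sqrt c$ has weak derivatives on $(0,1)^d$ with $\int w(u_j)^\beta(\partial_j\sqrt c)^2\,d\mathbf u<\infty$ for all $j$ and all $\beta>1$.

By Hölder's inequality, (F) holds if $c$ is positive and $C^1$ on $(0,1)^d$ and each $w(u_j)\partial_j\log c$ has moments of all orders. For nonsingular Gaussian copulas this function is $O(1+\sum_l|\Phi^{-1}(u_l)|)$. It is bounded for nonsingular Student copulas, for Clayton copulas with positive parameter, and for densities that are positive and $C^1$ on $[0,1]^d$.

For bounded $f$, define
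$$Tf(\mathbf u)=f(\mathbf u)-\sum_{j=1}^d\Big\{\mathbb E[f(\mathbf U)\mid U_j=u_j]+\int f(\mathbf v)\,\partial_jc(\mathbf v)\,(\mathbb 1\{u_j\le v_j\}-v_j)\,d\mathbf v\Big\}\tag{2}$$
and $\sigma^2(f)=\operatorname{Var}Tf(\mathbf U)$. A *Kiefer process* will mean a centered Gaussian process with
$$\mathbb E\,\mathbb K^*(f,n)\mathbb K^*(g,m)=(n\wedge m)\operatorname{Cov}(Tf(\mathbf U),Tg(\mathbf U)).$$
For $f=\mathbb 1_{[\mathbf 0,\mathbf v]}$, $Tf(\mathbf u)$ equals $f(\mathbf u)-\sum_j\partial_j\mathbb C(\mathbf v)\mathbb 1\{u_j\le v_j\}$ up to a constant. So $\mathbb K^*$ extends the process of Bouzebda and Zari.

Call a function *additive* if it has the form $\sum_jh_j(u_j)$ with $h_j\in L^2(0,1)$. Since $\mathbb C_n$ has uniform margins, $\mathbb G_n$ vanishes on such functions. We therefore set
$$\|f\|_*=\inf_{h\text{ additive}}\|f-h\|_2,\qquad \omega_n(f)=\|f-\Pi_nf\|_*,\qquad \omega_n(\mathcal F)=\sup_{f\in\mathcal F}\omega_n(f).$$

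Section 2 states the theorems. Section 3 applies them to classes of sets and to continuous scores. Section 4 comments on their scope, and Section 5 contains the proofs.

## 2 Results

**Theorem 2.1.** *Assume (F). Let $\mathcal F$ be a countable, uniformly bounded $\mathbb C$-Donsker class of Borel functions.*

*(i) There is a Kiefer process, on an extension of the probability space, with*
$$\|\sqrt n\,\mathbb G_n-\mathbb K^*(\cdot,n)\|_{\mathcal F}=o\big(\sqrt{n\log\log n}\big)\quad\text{a.s.}\tag{3}$$
*if and only if*
$$\omega_n(\mathcal F)=o\Big(\sqrt{\frac{\log\log n}{\log n}}\Big).\tag{4}$$
*In this case $\limsup_n\|\mathbb G_n\|_{\mathcal F}/\sqrt{2\log\log n}=\sup_{\mathcal F}\sigma(f)$ a.s.*

*(ii) $\|\mathbb G_n\|_{\mathcal F}=O(\sqrt{\log\log n})$ a.s. if and only if (4) holds with $O$ in place of $o$.*

*(iii) $\|\mathbb G_n-\alpha_n\circ T\|_{\mathcal F}\to0$ a.s. if and only if $\omega_n(\mathcal F)=o(1/\sqrt{\log n})$.*

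The three statements follow from a two-sided estimate of the error.

**Theorem 2.2.** *Let $\mathbb C$ and $\mathcal F$ be as in Theorem 2.1. Let $b_n\ge1$ be nondecreasing, with $b_n(\log n)^{-\gamma}$ eventually nonincreasing for some $\gamma<1/2$. Put*
$$\Lambda=\limsup_n\ \omega_n(\mathcal F)\sqrt{\log n}\,/\,b_n\in[0,\infty].$$
*There is a constant $K$, depending only on $d$ and $\gamma$, such that a.s.*
$$\Lambda/K\le\limsup_n\ \|\mathbb G_n-\alpha_n\circ T\|_{\mathcal F}\,/\,b_n\le K\Lambda .$$
*The lower bound also holds with $n^{-1/2}\mathbb K^*(\cdot,n)$ in place of $\alpha_n\circ T$, for every Kiefer process, however it is coupled with the sample.*

For one rank statistic, condition (4) is necessary for the L.I.L. itself.

**Theorem 2.3.** *Assume (F). Let $f$ be a bounded Borel function, and put $\Lambda(f)=\limsup_n\omega_n(f)\sqrt{\log n/\log\log n}$. There is a constant $K$, depending only on $d$, such that a.s.*
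$$\sigma(f)+\Lambda(f)/K\le\limsup_n\frac{|\mathbb G_n(f)|}{\sqrt{2\log\log n}}\le\sigma(f)+K\Lambda(f).$$
*In particular, the upper limit equals $\sigma(f)$ if and only if $\Lambda(f)=0$.*

*Remark.* The mechanism is as follows. Adding $m$ observations moves the normalized ranks of the old ones by about $\sqrt m/n$. A component of $f$ that oscillates at scale $n^{-0.6}$ is therefore resampled polynomially many times between the sample sizes $n$ and $2n$. It contributes its norm multiplied by $\sqrt{\log n}$, and not by $\sqrt{\log\log n}$.

## 3 Applications

### 3.1 Rank vectors in convex sets and lower layers

For regular sets, the checkerboard smoothing can be removed. Put
$$\overline{\mathbb G}_n(A)=\sqrt n\big(n^{-1}\#\{i\le n:\mathbf R_i/n\in A\}-\mathbb C(A)\big).$$

**Corollary 3.1.** *Assume (F). Let $\mathcal A$ be a countable Vapnik–Chervonenkis class of Borel sets, each of which meets every line parallel to an axis in an interval. Then $\|\overline{\mathbb G}_n-\alpha_n\circ T\|_{\mathcal A}\to0$ a.s. The approximation (3) and the L.I.L. of Theorem 2.1(i) hold for $\overline{\mathbb G}_n$.*

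This covers half-spaces, balls and ellipsoids in every dimension, and the nested families of lower layers considered by Mainik (2015).

### 3.2 Continuous scores without a L.I.L.

Let $\phi_k(\mathbf u)=\sin(2\pi ku_1)\sin(2\pi ku_2)$. For $a>0$, consider the continuous function $f_a=\sum_{l\ge1}2^{-al}\phi_{k_l}$, where $k_l=2^{2^l}$.

**Corollary 3.2.** *Assume (F).*

*(i) The L.I.L. with constant $\sigma(f_a)$ holds if $a\ge1/2$. If $a<1/2$, then a.s.*
$$0<\limsup_n|\mathbb G_n(f_a)|/(\log n)^{1/2-a}<\infty .$$
*Nevertheless, $\mathbb G_n(f_a)$ converges in law to $N(0,\sigma^2(f_a))$ whenever $a>7/16$.*

*(ii) Every class as in Theorem 2.1 satisfies $\|\mathbb G_n\|_{\mathcal F}=o(\sqrt{\log n})$ a.s. For each positive sequence $b_n=o(\sqrt{\log n})$, there is a continuous $f$ with $\limsup_n|\mathbb G_n(f)|/b_n=\infty$ a.s.*

## 4 Concluding remarks

1. Deheuvels (1998) showed that no Kiefer process approximates the quantile process faster than the Bahadur–Kiefer rate. Theorem 2.2 is also a bound over all couplings. Here the obstruction can be large enough to destroy the L.I.L.
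2. Condition (F) is not comparable with the assumption $\mathbb C\in C^2([0,1]^d)$ of Bouzebda and Zari. Our theorems concern logarithmic scales and do not improve their polynomial rate for orthants.
3. We have not treated unbounded scores, nor found the exact upper limit in Theorem 2.3 when $0<\Lambda(f)<\infty$.

## 5 Proofs

By homogeneity we assume $|f|\le1$. The letters $K$ and $\kappa$ denote positive constants depending only on $d$. Constants in $O(\cdot)$ may also depend on $\mathbb C$. We fix $\eta=1/32$ and $\beta=1+\eta/2$, and write
$$S_n(f)=\sqrt n\,\mathbb G_n(f),\qquad W_n(f)=\sqrt n\,\alpha_n(Tf).$$

### 5.1 Facts and preliminary lemmas

Let $\chi^{(l)}$ be the product of a Rademacher sign and $l$ Poisson(1) variables, all independent, and let $\chi_i^{(l)}$ be independent copies. For a countable class $\mathcal H$ bounded by 1 and a finite family of points $\mathbf z=(z_i)$, put
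$$\Psi_l(\mathbf z)=\mathbb E_\chi\sup_{h\in\mathcal H}\Big|\sum_i\chi^{(l)}_ih(z_i)\Big|,\qquad \mathfrak r_n(\mathcal H)=n^{-1/2}\,\mathbb E\Psi_d(\mathbf U_1,\dots,\mathbf U_n).$$
By Jensen's inequality, $\Psi_l(\mathbf z)$ increases with $l$ and with $\mathbf z$. By the triangle inequality it is subadditive in $\mathbf z$ and self-bounding: the losses caused by deleting one point are each at most 1, and their sum is at most $\Psi_l(\mathbf z)$.

**Fact 1.** Let $\mathbf z$ consist of independent points, or be a finite Poisson process, with mean measure $\mu$. For $q\ge1$,
$$\Big\|\sup_h\big|\textstyle\sum_ih(z_i)-\mu h\big|\Big\|_{L^q}\le K\Big\{\mathbb E\Psi_0+\sqrt{q\sup_h\mu h^2}+q\Big\},$$
$$\|\Psi_l\|_{L^q}\le K(\mathbb E\Psi_l+q),\qquad \mathbb P(\mathbb E\Psi_l>2\Psi_l+2q)\le e^{-q}.$$
These are Talagrand's inequality with symmetrization (Klein and Rio, 2005) and the inequalities for self-bounding functions (Boucheron et al., 2013, Theorem 6.12). The Poisson case follows by binomial approximation.

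**Fact 2.** Let $\mathcal F$ be as in Theorem 2.1. Its $L^2$ covering numbers satisfy $\delta^2\log N(\delta)\to0$ as $\delta\to0$. If $\delta_n\to0$, then $\mathfrak r_n(\{(f-f')/2:\|f-f'\|_2\le\delta_n\})\to0$. These statements follow from Sudakov's minoration and the multiplier inequality (van der Vaart and Wellner, 1996, Appendix A.2 and Lemmas 2.3.11, 2.9.1).

**Fact 3** (Dudley and Philipp, 1983). On a countable Donsker class with square integrable envelope, $\sqrt n\alpha_n$ can be approximated uniformly, with a.s. error $o(\sqrt{n\log\log n})$, by sums of i.i.d. Gaussian processes with the same covariance. The supremum of $|\alpha_n|$ obeys the L.I.L., with the largest standard deviation as constant.

**Fact 4** (James, 1975). Almost surely, $\sup_t|\alpha_{nj}(t)|/w(t)^{1/2-\eta/4}=O(\sqrt{\log\log n})$.

**Fact 5.** Let $t_1,\dots,t_L$ be vectors with entries bounded by 2 and mutual Euclidean distances at least $a$. Let $\varepsilon$ be a Rademacher vector. For any vector $t_0$,
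$$\mathbb P\Big(\max_{l}|\langle\varepsilon,t_l-t_0\rangle|\ge\kappa\min\{a\sqrt{\log L},a^2\}\Big)\ge1/8 .$$
This combines Sudakov's minoration for Bernoulli processes (Talagrand, 2005, Section 4.2), the Khinchin–Kahane inequality (Latała and Oleszkiewicz, 1994) and the Paley–Zygmund inequality.

When a coordinate $j$ is fixed, we write $\mathbf U=(X,Y)$ with $X=U_j$. Let $p_y=\rho_y^2$ be the density of $X$ given $Y=y$, with $\rho_y$ locally absolutely continuous. Put
$$\bar P_y(t)=\int_t^1p_y,\qquad \lambda_y=p_y/\bar P_y,\qquad I_y=\int_0^1\big(w^\beta\rho_y'^2+w^{\beta-2}\rho_y^2\big),$$
with $0/0=0$. We have $\mathbb Ep_Y(t)=1$ for a.e. $t$, so (F) gives $\mathbb EI_Y<\infty$.

For a mesh $1/k$, let $\underline p_y$ equal the infimum of $p_y$ on each interior grid interval, and zero on the two end intervals. Let $\Pi_k^j$ denote averaging in the $j$th coordinate only.

**Lemma 5.1.** *(a) $w^\beta p_y^2\le8I_y$ and $\int w^\beta\lambda_y^2p_y\le32I_y$.*

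*(b) $\mathbb E\int(p_Y-\underline p_Y)=O(k^{-1/2})$ and $\int|c-\Pi_kc|=O(k^{-1/2})$.*

*Proof.* (a) We have $(w^{\beta/2}p)'=\rho g$ with $\int g^2\le8I$. So $w^{\beta/2}p$ has a limit at 1. The limit is zero because $\int w^{\beta-2}p<\infty$. Hence $w^{\beta/2}p(t)\le\int_t^1\rho|g|$. The first bound follows from the Cauchy–Schwarz inequality. The second is Hardy's inequality in the variable $\bar P(t)$.

(b) The end intervals contribute $2/k$. The others contribute at most $k^{-1}\mathbb E\int_{1/k}^{1-1/k}|p_Y'|$. This is $O(k^{-1/2})$, since $\mathbb E\int w^{1/2}|p_Y'|<\infty$ by Cauchy–Schwarz. It follows that $\int|c-\Pi^j_kc|=O(k^{-1/2})$, and we sum over $j$. ∎

Put $v_{jk}(\phi)^2=\mathbb E\operatorname{Var}\{(\phi-\Pi_k^j\phi)(\mathbf U)\mid U_j\}$.

**Lemma 5.2.** *The following hold uniformly over $|\phi|\le2$.*

*(a) There is an additive $h$, with terms bounded by 8, such that $\|\phi-\Pi_k\phi-h\|_2\le\sum_jv_{jk}(\phi)+O(k^{-1/4})$.*

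*(b) $v_{jk}(\phi)\le\|\phi\|_*+O(k^{-1/4})$.*

*Proof.* Write $E_j=\mathrm{Id}-\Pi_k^j$.

(a) Let $h_j=\mathbb E[E_j\phi\mid U_j]$ and $h=\sum_jE_jh_j$. Then $\Pi_kh=0$ and $E_j(\phi-h)=E_j(E_j\phi-h_j)$. For the density $\Pi_kc$, the $\Pi_k^j$ are commuting orthogonal projections with product $\Pi_k$. In the corresponding norm we get
$$\|\phi-\Pi_k\phi-h\|\le\sum_j\|E_j(\phi-h)\|\le\sum_j\|E_j\phi-h_j\|.$$
Lemma 5.1(b) allows us to return to the density $c$.

(b) Write $\phi=\sum_lh_l(u_l)+\psi$, so that $E_j\phi-E_jh_j=E_j\psi$. Truncating $E_jh_j$ to $[-4,4]$ can only reduce the modulus of the left side. Therefore
$$v_{jk}(\phi)^2\le\mathbb E\int(E_j\psi)^2\underline p_Y+64\,\mathbb E\int(p_Y-\underline p_Y)\le\|\psi\|_2^2+O(k^{-1/2}).\qquad∎$$

**Lemma 5.3.** *(a) If $\mathcal F$ is as in Theorem 2.1, then $T\mathcal F$ is Donsker and has a square integrable envelope.*

*(b) If $h$ is additive with bounded terms, then $Th$ is constant.*

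*(c) If $g\in C^2$ has compact support in $(0,1)^d$, then $\|\mathbb G_n(g)-\alpha_n(Tg)\|_{L^{24}}\le Kn^{-1/2}\|g\|_{C^2}$.*

*Proof.* (a) For $|h|\le1$, the Cauchy–Schwarz and Hölder inequalities give
$$\int|h\,\partial_jc|\,w(u_j)^{1/2-\eta/4}=O\big(\|h\,w(u_j)^{-\eta/2}\|_2\big)=O(\|h\|_2^{1-2\eta}).\tag{5}$$
Since $|\mathbb 1\{u\le t\}-t|\le\{w(t)/w(u)\}^{1/2-\eta/4}$, this yields the envelope. Next,
$$\alpha_n(Th)=\alpha_n(h)-\sum_j\alpha_n(\mathbb E[h\mid U_j])-\sum_j\int h\,\partial_jc\;\alpha_{nj}(u_j)\,d\mathbf u.\tag{6}$$
The middle terms are conditional expectations of $\alpha_n(h)$, so their expected suprema are no larger than that of $\alpha_n(h)$. Each of the last terms is at most $2\|hw^{-\eta/2}\|_2\{\int w^\eta\alpha_{nj}^2(\partial_j\sqrt c)^2\}^{1/2}$, and this integral has bounded mean. Asymptotic equicontinuity follows.

(b) If $\Gamma$ is bounded and locally absolutely continuous, and $w\Gamma'$ is integrable, then
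$$\Gamma(u)+\int_0^1\Gamma'(t)(\mathbb 1\{u\le t\}-t)\,dt=\int_0^1\Gamma .\tag{7}$$
Let $h=h_l(u_l)$. For $j\ne l$, the $j$th brace in (2) is constant, by (7) with $\Gamma=\mathbb E[h\mid U_j=\cdot]$. For $j=l$ it equals $h_l$, because the margin is uniform.

(c) We have $R_{ij}/n=U_{ij}+n^{-1/2}\alpha_{nj}(U_{ij})$. By Taylor's formula and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb G_n(g)$ equals
$$\alpha_n(g)+\sum_jn^{-1}\sum_i\partial_jg(\mathbf U_i)\,\alpha_{nj}(U_{ij})$$
up to an error of the stated size. The $j$th sum differs from $\int\partial_jg\,\alpha_{nj}\,d\mathbb C$ by $n^{-3/2}$ times a double sum over a completely degenerate kernel bounded by $2\|g\|_{C^2}$. By Burkholder's inequality, this double sum has $L^{24}$ norm at most $Kn\|g\|_{C^2}$. Finally, (7) with $\Gamma=\mathbb E[g\mid U_j=\cdot]$ gives $\alpha_n(g)+\sum_j\int\partial_jg\,\alpha_{nj}\,d\mathbb C=\alpha_n(Tg)$. ∎

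### 5.2 A maximal inequality for ranks

Let the $V_{ij}$ be independent uniform variables, independent of the sample, and put $\tilde U_{ij}=(R_{ij}-V_{ij})/n$. Then $\mathbb C_nf$ is the conditional mean of $n^{-1}\sum_if(\tilde{\mathbf U}_i)$ given the sample.

We pass from $\mathbf U_i$ to $\tilde{\mathbf U}_i$ one coordinate at a time, revealing the ranks in increasing order as in the partial likelihood of Cox (1972). Identity (10) below is a discrete form of the hazard representation of Ritov and Wellner (1988) and Efron and Johnstone (1990). Convex comparison of martingales with Poisson integrals appears in Klein et al. (2006).

Fix $j$. Write $\mathbf U_i=(X_i,Y_i)$, $\tilde X_i=\tilde U_{ij}$, $p_i=p_{Y_i}$, and so on. Let $t_+=\lceil nt\rceil/n$ and $t_-=t_+-1/n$, and let $Q(t)$ be the $\lceil nt\rceil$th smallest of $X_1,\dots,X_n$. Define
$$\xi_i(t)=\mathbb 1\{X_i\ge t\}\lambda_i(t),\qquad \Xi=\sum_{i\le n}\xi_i,\qquad \mathcal D=\{(i,t):I_i\le n^{3/4},\ \bar P_i(t)\ge1/2\},$$
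$$a_i(t)=\frac{n\,\xi_i(Q(t))}{\Xi(Q(t))},\qquad \nu_i(t)=\mathbb 1\{X_i\ge Q(t)\}\frac{p_i(t)}{\bar P_i(t_-)},$$
$$H(t)=\sum_{i:(i,t)\in\mathcal D}\big(\sqrt{a_i(t)}-\sqrt{\nu_i(t)}\big)^2 .$$
Note that $\nu_i\le2p_i$ on $\mathcal D$.

**Lemma 5.4.** *Almost surely, for all large $n$,*
$$\int w^\eta H\le(\log n)^{3/4},\qquad \int H\le n^{1/3},\qquad \#\{i\le n:I_i>n^{3/4}\}\le n^{1/3},$$
$$\sum_{i\le n}\int w^{-1/2}p_i\le4n,\qquad |\alpha_{nj}|\le(\log n)^{1/4}w^{1/2-\eta/4}.$$

*Proof.* The last three bounds follow from the strong law and Fact 4.

Put $\tau=n^{-1/(1+\eta)}$. We have $H\le n+2\sum_ip_i$. By Bernstein's inequality and the Borel–Cantelli lemma, $\int_{w<\tau}H=O(n\tau)$ a.s. Since $n\tau^{1+\eta}=1$, both remaining bounds will follow from
$$\int_{w\ge\tau}w^\eta H=o\big((\log n)^{3/4}\big)\quad\text{a.s.}$$

Let $\delta(t)=n^{-1/2}(\log n)^{1/4}w(t)^{1/2-\eta/4}$. On $\{w\ge\tau\}$ we have $1/n\le\delta=o(w)$ uniformly. By Fact 4, $|Q(t)-t|\le\delta(t)$ on this set for large $n$. Moreover,
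$$H(t)\le2\big(\sqrt n-\sqrt{\Xi(Q(t))}\big)^2+2\sum_{i:(i,t)\in\mathcal D}\big(\sqrt{\xi_i(Q(t))}-\sqrt{\nu_i(t)}\big)^2.\tag{8}$$

Consider the second term. By Lemma 5.1(a), on $\mathcal D$,
$$\int_{t-\delta}^{t+\delta}p_i\le K\sqrt{I_i}\,\delta w^{-\beta/2}=o(1).$$
Hence $\bar P_i(Q(t))\ge1/4$, and the $i$th summand is at most
$$K\delta\int_{t-\delta}^{t+\delta}\rho_i'^2+Kp_i(t)I_i\delta^2w^{-\beta}.$$
Now $w^\eta\delta^2=n^{-1}(\log n)^{1/2}w^\beta$. By Fubini's theorem, the second term of (8) contributes at most $Kn^{-1}(\log n)^{1/2}\sum_iI_i=O(\sqrt{\log n})$.

For the first term, put $Z_{in}=\sum_{l\le n,\,l\ne i}(\xi_l(X_i)-1)$. Its contribution is at most
$$\frac Kn\sum_i\big\{1+w(X_i)^\eta\lambda_i(X_i)\big\}+\frac K{n^2}\sum_{i:\,w(X_i)\ge1/n}w(X_i)^\eta Z_{in}^2.\tag{9}$$
The first part is $O(1)$ by the strong law. Its summands are integrable by Lemma 5.1(a) and Cauchy–Schwarz.

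Let $J(t)=\mathbb E\xi_1(t)^3$. Lemma 5.1(a) gives $\int w^\beta J<\infty$, so $\int w^{1/2+\eta}J^{3/4}<\infty$ by Hölder's inequality. As $\mathbb E\xi_1(t)=1$, we have $\mathbb E\xi_1(t)^2\le J(t)^{1/2}$. Rosenthal's inequality gives
$$\mathbb E\big(|Z_{in}|^3\mid X_i=t\big)\le K\{n^{3/2}J(t)^{3/4}+nJ(t)\}.$$
For fixed $M$, the sequence
$$D_n=\sum_{i\le n}w(X_i)^{1/2+\eta}\,\mathbb 1\{w(X_i)\ge1/M\}\,|Z_{in}|^3$$
is a submartingale, and these bounds give $\mathbb ED_M=O(M^{5/2})$. By Doob's inequality and Borel–Cantelli, a.s. $\max_{n\le M}D_n\le M^{5/2}(\log M)^{1.1}$ for all large powers of two $M$. For $M/2<n\le M$, Hölder's inequality bounds the second part of (9) by
$$Kn^{-2}D_n^{2/3}\Big(\sum_iw(X_i)^{\eta-1}\Big)^{1/3}=O\big((\log n)^{0.74}\big).\qquad∎$$

Let $\Omega_n$ be the event that the bounds of Lemma 5.4 hold for every $j$, both for the $X_i$ and for the $1-X_i$. It depends only on the sample, and a.s. it occurs for all large $n$.

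**Proposition 5.5.** *Let $\mathcal H$ be countable, with $|h|\le1$ and $\|h\|_2\le\sigma$ on $\mathcal H$, where $\sigma\ge1/\log n$. For $n\ge n_0(\mathbb C)$ and $(\log n)^{7/8}\le q\le3\log n$,*
$$\mathbb P\Big(\Omega_n\cap\big\{\|\mathbb G_n\|_{\mathcal H}+\|\alpha_n\circ T\|_{\mathcal H}>K(\mathfrak r_n(\mathcal H)+\sigma\sqrt q)\big\}\Big)\le Ke^{-q}.$$

*Proof.* The bound for $\alpha_n\circ T$ follows from (5), (6) and Fact 1. For $\mathbb G_n$, we first allow $q\le4\log n$. We say that a bound holds *typically* if it fails on a part of $\Omega_n$ of probability at most $Ke^{-q}$.

For $0\le j\le d$, put
$$\mathbf Z_i^j=(\tilde U_{i1},\dots,\tilde U_{ij},U_{i,j+1},\dots,U_{id}),\qquad \Sigma_j(h)=\sum_ih(\mathbf Z^j_i),\qquad \mathsf R_j=\Psi_{d-j}(\mathbf Z^j).$$
Fix $j\ge1$, and condition on the $\sigma$-field $\mathcal Y$ generated by the $U_{il},V_{il}$ with $l\neq j$. The $X_i$ are then independent with densities $p_i$. Identify $(i,t)$ with the point obtained from $\mathbf Z_i^{j-1}$ by putting $t$ in position $j$, and write $h_i(t)$ for the value of $h$ there. Let $\mu$ be the measure with density $p_i(t)$ on $\{1,\dots,n\}\times(0,1)$. Put
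$$\mathsf V_j=\max\{\sup_h\mu h^2,\ n/\log^2n\},\qquad \bar{\mathsf R}=\mathbb E[\mathsf R_{j-1}\mid\mathcal Y].$$

*Step 1: an identity.* Let $h^\circ=h\mathbb 1_B$, where $B\subset\mathcal D$ is $\mathcal Y$-measurable. Put
$$m_i(t)=\frac1{\bar P_i(t)}\int_t^1h_i^\circ p_i,\qquad g_i(t)=h_i^\circ(t)-m_i(t_+).$$
Then $g$ vanishes off $\mathcal D$ and $|g|\le2$. Also $\mu g^2\le K\mu h^2$, because $|m_i|\le2\int|h_i|p_i$. A direct calculation gives
$$m_i(t_-)-m_i(t_+)=\int_{t_-}^{t_+}g_i\,p_i/\bar P_i(t_-).$$
Summing over the first $R_{ij}$ grid intervals, we obtain
$$h_i^\circ(\tilde X_i)-\int h_i^\circ p_i=g_i(\tilde X_i)-\int g_i\nu_i .\tag{10}$$

*Step 2: thinning.* Reveal the points $(i,\tilde X_i)$ in the order of their ranks. Condition on the first $r-1$ of them and on the first $r$ order statistics. The index of rank $r$ then equals $i$ with probability $\xi_i(Q(r/n))/\Xi(Q(r/n))$. So the $r$th point has conditional density $a_i(t)$ on $\{t_+=r/n\}$.

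Using independent randomization, keep a point of $\mathcal D$ with probability $\min(1,4\nu/a)$, and reject it otherwise. The set $\mathcal Z$ of kept points has conditional density $a'=\min(a,4\nu)\mathbb 1_{\mathcal D}\le8p$. On $\mathcal D$,
$$a-a'\le4(\sqrt a-\sqrt\nu)^2,\qquad |a'-\nu|\le3\sqrt\nu\,|\sqrt a-\sqrt\nu|.$$
The number $\mathcal N$ of rejected points thus has compensator $A\le4\int H$. Since $\mathbb E\exp\{\mathcal N-(e-1)A\}\le1$, typically $\mathcal N\le Kn^{1/3}$.

On $\Omega_n$, Hölder's inequality gives $\mu(g^2w^{-\eta})\le K\mathsf V_j^{1-2\eta}n^{2\eta}\le K\mathsf V_j(\log n)^{1/8}$. Hence
$$\sum_i\int|g_i||a_i'-\nu_i|\le K\Big\{\mu(g^2w^{-\eta})\int w^\eta H\Big\}^{1/2}\le K\sqrt{\mathsf V_jq}.\tag{11}$$
To bound the sum of (10) over $i$, it remains to control $M(g)=\sum_{z\in\mathcal Z}g(z)-\sum_i\int g_ia_i'$.

*Step 3: Poisson domination.* Let $\zeta_r$ be the point kept at stage $r$, possibly absent. Let $\pi_r$ be its conditional mean measure, and $\mu_r$ the restriction of $8\mu$ to $\{t_+=r/n\}$.

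Form a sequence that starts with $\zeta_r$ and continues with conditionally independent copies of it. Take its first $N_r$ terms, where $N_r$ is an independent Poisson(1) variable. Add an independent Poisson process of intensity $\mu_r-\pi_r$. Given the past, the result is a Poisson process of intensity $\mu_r$. The union $\mathcal P$ over all stages is therefore Poisson with intensity $8\mu$.

Let $\mathbb E'$ integrate the variables introduced in this step, and put $\theta=1-e^{-1}$. Each $\zeta_r$ enters $\mathcal P$ independently with probability $\theta$, and $\mathbb E(N_r-1)_+=1-\theta$. Hence
$$\theta M(g)=\mathbb E'\Big[\sum_{z\in\mathcal P}g(z)-8\mu g\Big],\qquad \theta\,\Psi_l(\mathcal Z)\le\mathbb E'\Psi_l(\mathcal P).\tag{12}$$

The process $\mathcal P$ is a union of eight processes, each having a Poisson(1) number of points in every row $i$. A sum of $N$ i.i.d. terms is the conditional mean of $N$ times one of them chosen at random. So Jensen's inequality gives
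$$\mathbb E[\Psi_{d-j}(\mathcal P)\mid\mathcal Y]\le8\bar{\mathsf R}.$$

Attach to each $(i,t)\in\mathcal P$ an independent mark $t'$ of density $p_i$. The points $(i,t')$ form a copy of $\mathcal P$. Also, $m_i(t_+)$ is the mean over $t'$ of $h_i(t')$ times a factor in $[0,2]$ that does not depend on $h$. By Jensen's inequality and the contraction principle, the expected Rademacher supremum of $g$ over $\mathcal P$ is at most $3\mathbb E[\Psi_0(\mathcal P)\mid\mathcal Y]\le24\bar{\mathsf R}$.

Now (12), Fact 1 and Markov's inequality show that typically
$$\sup_h|M(g)|\le K\big(\bar{\mathsf R}+\sqrt{\mathsf V_jq}\big),\qquad \Psi_{d-j}(\mathcal Z)\le K(\bar{\mathsf R}+q).$$

*Step 4: one coordinate.* Apply Steps 1–3 with $B=\mathcal D$. Apply them again to the $1-X_i$, to cover the points with $I_i\le n^{3/4}$ and $\bar P_i(t)<1/2$. On $\Omega_n$, at most $n^{1/3}$ indices are left out. Fact 1, applied given $\mathcal Y$, bounds $\Sigma_{j-1}-\mu$ and shows that typically $\bar{\mathsf R}\le2\mathsf R_{j-1}+2q$. Together with (10) and (11), this shows that typically
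$$\|\Sigma_j-\mu\|_{\mathcal H}+\|\Sigma_{j-1}-\mu\|_{\mathcal H}\le K\big(\mathsf R_{j-1}+\sqrt{\mathsf V_jq}\big),\qquad \mathsf R_j\le K(\mathsf R_{j-1}+n^{1/3}).\tag{13}$$

*Step 5: conclusion.* Write $\mathfrak r=\mathfrak r_n(\mathcal H)$. By Fact 1, both $\mathsf R_0$ and $\|\Sigma_0-n\mathbb C\|_{\mathcal H}$ are typically at most $K\sqrt n(\mathfrak r+\sigma\sqrt q)$.

First iterate (13) for the class $\{h^2\}$, with the trivial variance bound $n$. By contraction, this class has $\mathfrak r_n\le4\mathfrak r$. We find that, for the class $\mathcal H$, typically
$$\mathsf V_j\le n\sigma^2+K\sqrt n(\mathfrak r+\sqrt q)\quad\text{for all }j.$$
Now iterate (13) for $\mathcal H$. Typically,
$$G:=n^{-1/2}\|\Sigma_d-n\mathbb C\|_{\mathcal H}\le B_q:=K(\mathfrak r+\sigma\sqrt q).$$

Integrate this tail bound up to $q=4\log n$, and use $G\le2\sqrt n$ beyond. For $q\le3\log n$ this gives $\mathbb E\,\mathbb 1_{\Omega_n}(G-B_q)_+\le K\sigma e^{-q}$. By Jensen's inequality, the same holds with $\|\mathbb G_n\|_{\mathcal H}$ in place of $G$. Markov's inequality completes the proof. ∎

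### 5.3 The upper bound in Theorem 2.2

Let $k=\lceil n^{1/16}\rceil$. Multiply $\Pi_kf$ by a smooth cutoff that vanishes near the faces of the $k$-cells and equals 1 at distance $k^{-2}$ from them. The result $g_f$ satisfies $\|g_f\|_{C^2}\le Kn^{1/4}$ and $\|g_f-\Pi_kf\|_2\le Kk^{-1/2}$. Applying Lemma 5.2 to $f-\Pi_kf$, we get for large $n$
$$f=g_f+h_f+r_f,\qquad |r_f|\le K,\qquad \|r_f\|_2\le d\,\omega_k(f)+1/\log n,\tag{14}$$
where $h_f$ is additive with bounded terms. Both $\mathbb G_n$ and $\alpha_n\circ T$ vanish at $h_f$.

By Fact 2, we can choose $1/\log n\le\delta_n=o(1/\sqrt{\log n})$ such that $\mathcal F$ has a $\delta_n$-net $\mathcal F_n$ with at most $n$ elements. We bound $\mathbb G_n-\alpha_n\circ T$ almost surely on three classes, using Borel–Cantelli each time.

* On the differences $f-f'$ with $\|f-f'\|_2\le\delta_n$, it is $o(1)$. This follows from Fact 2 and Proposition 5.5 with $q=2\log n$.
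* On $\{g_f:f\in\mathcal F_n\}$, it exceeds $n^{-1/8}$ with probability at most $Kn^{-2}$, by Lemma 5.3(c).
* On $\{r_f:f\in\mathcal F_n\}$, put $\sigma=d\,\omega_k(\mathcal F)+1/\log n$. Truncate the multipliers at $n^{1/4}$ and apply Bernstein's maximal inequality to get $\mathfrak r_n\le K\sigma\sqrt{\log n}$. Proposition 5.5 then gives the bound $K\sigma\sqrt{\log n}$.

Consequently, almost surely,
$$\|\mathbb G_n-\alpha_n\circ T\|_{\mathcal F}\le K\sqrt{\log n}\;\omega_k(\mathcal F)+o(1).\tag{15}$$
Since $\log n\le16\log k$ and $1\le b_k\le b_n$, the upper bound follows. ∎

For a single function, $\mathfrak r_n\le K\sigma$. Using (14) with $q=(\log n)^{7/8}$, we also obtain
$$\mathbb P\Big(\Omega_n\cap\Big\{|\mathbb G_n(f)-\alpha_n(Tf)|>K\Big(\omega_k(f)+\frac1{\log n}\Big)(\log n)^{7/16}\Big\}\Big)=O\big(e^{-(\log n)^{7/8}}\big).\tag{16}$$

### 5.4 The lower bound in Theorem 2.2

Fix $j$ and a mesh $1/s$, and call its grid intervals *strips*. Using independent randomization, declare the index $i$ *flat* with probability $\underline p_i(X_i)/p_i(X_i)$. By Lemma 5.1(b), an index fails to be flat with probability $O(s^{-1/2})$.

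Let $\mathcal E$ be generated by the $Y_i$, the strips of the $X_i$, the flatness indicators, and the non-flat $X_i$. Given $\mathcal E$, the flat $X_i$ are independent and uniform on their strips.

**Lemma 5.6.** *The law of $(\tilde{\mathbf U}_1,\dots,\tilde{\mathbf U}_4)$ is within $O(n^{-1/6})$ of $\mathbb C^{\otimes4}$ in total variation.*

*Proof.* Fix $j$ and take $s=\lceil n^{1/3}\rceil$. For a strip $J$, let $J^*$ be the union of the intervals $((R_{ij}-1)/n,R_{ij}/n]$ over the flat $i$ with $X_i\in J$.

With probability $1-O(s^{-1/2})$, the indices $1,\dots,4$ are flat and lie in distinct strips. Given $\mathcal E$ and the order statistics, $\tilde X_1,\dots,\tilde X_4$ are then independent and uniform on the corresponding sets $J^*$.

The uniform laws on $J^*$ and $J$ are at distance at most $|J^*\triangle J|/|J^*|$. By exchangeability, the expected cost of replacing one by the other, for one index, is at most
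$$\sum_J\mathbb E|J^*\triangle J|=O(s^{-1/2}+sn^{-1/2}).$$
So the laws of $(\mathcal Y,\tilde X_1,\dots,\tilde X_4)$ and $(\mathcal Y,X_1,\dots,X_4)$ are within $O(n^{-1/6})$. The same then holds for $(\mathbf Z_i^j)_{i\le4}$ and $(\mathbf Z_i^{j-1})_{i\le4}$. Sum over $j$. ∎

Write $k'=\lceil k^{3/2}\rceil$, and put
$$\Delta_k(f)=\|\Pi_{k'}f-\Pi_kf\|_*,\qquad \mathcal T_N=\{N+l\lceil N^{0.93}\rceil:1\le l\le N^{0.01}\}.$$

**Proposition 5.7.** *Let $k\ge k_0(\mathbb C)$, $|f|\le1$, $\Delta_k(f)\ge1/\log k$ and $k^{5/3}\le N\le k^{1.7}$. Let $s$ be the power of two in $[N^{1/20},2N^{1/20})$. On an extension of the space, there are a $\sigma$-field $\mathcal S$ and signs $\varepsilon_\pi$, independent and symmetric given $\mathcal S$, with the following properties.*

*(a) The $s$-cells of the $\mathbf U_i$ are $\mathcal S$-measurable. The variables $W_N(f)$ and $S_n(f)$, $n\in\mathcal T_N$, are affine in the signs, with $\mathcal S$-measurable coefficients. In $S_n(f)$, the coefficients of the signs are bounded by 2.*

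*(b) With probability $1-O(N^{-1/300})$, the coefficient vectors of the $S_n(f)$, $n\in\mathcal T_N$, have mutual distances at least $\Delta_k(f)\sqrt N/(8d)$.*

*Proof.* We have $|\Pi_k\Pi_{k'}f-\Pi_kf|\le Kk/k'$. So by Lemma 5.2(a), some $j$ satisfies $v:=v_{jk}(\Pi_{k'}f)\ge\Delta_k(f)/(2d)$. Fix this $j$, and put $\psi=(\mathrm{Id}-\Pi_k^j)\Pi_{k'}f$.

In each strip, choose a uniformly random maximal matching of the flat indices $i\le N$. Let $\mathcal S$ be generated by $\mathcal E$, the matching, the unmatched $X_i$, and the unordered sets $\{X_i,X_{i'}\}$ of the matched pairs $\pi=\{i<i'\}$. Put $\varepsilon_\pi=\operatorname{sign}(X_i-X_{i'})$. Given $\mathcal S$, these signs are independent and symmetric.

For $\mathbf u=(x,y)$ and $\mathbf u'=(x',y')$, set
$$F(\mathbf u,\mathbf u')=f(x,y)+f(x',y')-f(x',y)-f(x,y').$$
Define $G$ from $\psi$ in the same way. Let $D_{n,\pi}$ and $B_{n,\pi}$ be the values of $\Pi_nF$ and $\Pi_nG$ at the normalized rank vectors of $i$ and $i'$ at time $n$. Here $\Pi_n$ acts on all $2d$ variables.

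Exchanging $X_i$ and $X_{i'}$ changes no other rank at any time $n\ge N$, and it reverses the sign of $D_{n,\pi}$. Hence $\varepsilon_\pi D_{n,\pi}$ and $S_n(f)-\frac12\sum_\pi D_{n,\pi}$ are $\mathcal S$-measurable. The sum $W_N(f)$ also splits over the pairs. This proves (a).

For (b), we claim that for $n<n'$ in $\mathcal T_N$, up to errors $O(Ns^{-1/2})$ in $L^1$,
$$\langle D_{n'},B_{n'}\rangle\approx2Nv^2,\qquad |B_{n'}|^2\approx2Nv^2,\qquad \langle D_n,B_{n'}\rangle\approx0.\tag{17}$$
Grant this. By Markov's inequality, all these errors are below $Nv^2/2$, except with probability $O(N^{0.02}s^{-1/2}\log^2N)=O(N^{-1/300})$. Then
$$|D_{n'}-D_n|\ge\langle D_{n'}-D_n,B_{n'}\rangle/|B_{n'}|\ge v\sqrt N/2,$$
which gives (b).

*The first two relations in (17).* We write $n$ for $n'$. Let $\Phi$ be $\Pi_nF\cdot\Pi_nG$ or $(\Pi_nG)^2$. Let $A_J$ be the set of flat $i\le N$ with $X_i\in J$, and let $\tilde A_J=\{i\le N:\tilde X_i\in J\}$.

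Given the sample and the flatness indicators, the matchings in different strips are independent. So $\sum_\pi\Phi$ has conditional variance at most $K\sum_J|A_J|^2$, whose mean is $O(N^2/s)$. The conditional mean in the strip $J$ is $\lfloor|A_J|/2\rfloor$ times the average of $\Phi$ over pairs in $A_J$. The sum of these means differs from
$$\frac s{2N}\sum_J\ \sum_{i\ne i'\in\tilde A_J}\Phi(\tilde{\mathbf U}_i,\tilde{\mathbf U}_{i'})\tag{18}$$
by at most $K\sum_J\big(|A_J\triangle\tilde A_J|+\big||\tilde A_J|-N/s\big|+1\big)$. This has mean $O(Ns^{-1/2}+s\sqrt N)$.

Let $\mathbb M$ be the law with density $s\,c(\mathbf u)c(\mathbf u')$ on the set where $x$ and $x'$ share a strip. Expanding the square and using Lemma 5.6, we find that (18) equals $\frac N2\mathbb M\Phi$ up to $O(Ns\,N^{-1/12})=O(Ns^{-1/2})$ in $L^2$.

To compute $\mathbb M\Phi$, replace $c$ by $\Pi_sc$, at a cost $O(s^{-1/2})$. Let $(\cdot,\cdot)$ be the inner product of the resulting law, and let $\Pi_k^x$ average in $x$ and $x'$ only. This law has uniform margins and a density that is constant on $s$-cells. On bounded functions, $\Pi_n$, $\Pi_{k'}$ and $\Pi_k^x$ are therefore self-adjoint projections up to errors $O(s/k)$.

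Next, $\Pi_nG=G=\Pi_{k'}G$ outside a set of measure $O(k'/n+k/k')$, and $G=(\mathrm{Id}-\Pi_k^x)\Pi_{k'}F$. Up to errors $O(s^{-1/2})$, we get
$$(\Pi_nF,\Pi_nG)\approx(F,G)\approx(\Pi_{k'}F,G)\approx(G,G)\approx(\Pi_nG,\Pi_nG).$$
Given the strip, $x,x',y,y'$ are independent and $x,x'$ are uniform. The mean of $\psi(\cdot,y)$ over a strip is $O(s/k)$. Thus
$$(G,G)\approx2\,\mathbb E\{\psi(x,y)-\psi(x,y')\}^2=4\,\mathbb E\operatorname{Var}(\psi\mid x)\approx4v^2,$$
where the last step uses Lemma 5.1(b). This proves the first two relations.

*The third relation in (17).* Condition on $\mathcal E$, the matching and $X_1,\dots,X_n$. Then $D_n$ is fixed, and the contributions of different strips are independent. The conditional variance again has mean $O(N^2/s)$.

Let $m_J$ count the flat indices in $(n,n']$ that fall in $J$. For $i\in A_J$, let $\theta_i\in(0,1)$ be the relative position of $X_i$ in $J$. The rank $R$ of $X_i$ at time $n'$ is a constant plus a binomial $(m_J,\theta_i)$ variable.

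For every $y$, the partial sums of $r\mapsto\Pi_{n'}\psi(r/n',y)$ are bounded by $2n'/k$, because $\Pi_k^j\psi=0$. Summation by parts and the unimodality of the binomial law give
$$|\mathbb E\,\Pi_{n'}\psi(R/n',y)|\le K\,\frac Nk\,\{m_Jw(\theta_i)\}^{-1/2}.$$
Each $B_{n',\pi}$ is a signed sum of four such terms, and $\mathbb E\,w(\theta_i)^{-1/2}=\pi$. So the strips with $m_J\ge N^{0.93}/(2s)$ contribute in mean
$$O\big(N\cdot N^{0.412}\,N^{-0.465}s^{1/2}\big)=O(Ns^{-1/2}).$$

In all but a fraction $O(s^{-1/2})$ of the strips, an index is flat with conditional probability at least $3/4$. By Chebyshev's inequality, the strips with $m_J<N^{0.93}/(2s)$ therefore contain on average $O(Ns^{-1/2})$ indices $i\le N$. This proves (17). ∎

Let $Z$ be affine in the signs, and let $c_n$ be the constant term of $S_n(f)-Z$. Let $\mathcal T'$ be an $\mathcal S$-measurable subset of $\mathcal T_N$ containing at least half of its elements. On the event in (b), Fact 5 gives
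$$\mathbb P\Big(\max_{n\in\mathcal T'}|S_n(f)-Z-c_n|\ge\kappa\Delta_k(f)\sqrt{N\log N}\ \Big|\ \mathcal S\Big)\ge\frac18 .\tag{19}$$

Take $\mathcal T'=\mathcal T_N$, and for $Z$ one of the $S_n(f)$. Reversing all signs reverses every $S_n(f)-Z-c_n$, and $\max(|c+z|,|c-z|)\ge|z|$. For large $k$ we obtain
$$\mathbb P\Big(\max_{n,n'\in\mathcal T_N}|S_n(f)-S_{n'}(f)|\ge\kappa\Delta_k(f)\sqrt{N\log N}\Big)\ge\frac1{17}.\tag{20}$$
These events are symmetric in the first $N$ observations. By the Hewitt–Savage law, along any sequence of admissible triples $(k,N,f)$ with $k\to\infty$, they occur infinitely often a.s.

We can now prove the lower bound. Put
$$\Lambda_0=\limsup_k\ \sup_{\mathcal F}\Delta_k(f)\sqrt{\log k}\,/\,b_k.$$
Let $k_0=k$ and $k_{l+1}=k_l'$. Since $\Pi_{k_l}f\to f$ in $L^2(\mathbb C)$, we have $\omega_k(f)\le\sum_l\Delta_{k_l}(f)$. For large $k$,
$$b_{k_l}/\sqrt{\log k_l}\le(3/2)^{-l(1/2-\gamma)}\,b_k/\sqrt{\log k}.$$
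Hence $\Lambda\le K_\gamma\Lambda_0$, where $K_\gamma$ depends only on $\gamma$.

Let $0<\lambda<\Lambda_0$. Choose a sequence of $k$ growing at least geometrically, and $f_k\in\mathcal F$ with $\Delta_k(f_k)\ge\lambda b_k/\sqrt{\log k}$. Put $N=\lceil k^{5/3}\rceil$. Let $Z_n$ be $W_n(f_k)$ or $\mathbb K^*(f_k,n)$.

In both cases $Z_n$ has independent centered increments of bounded variance. By Kolmogorov's inequality and Borel–Cantelli, a.s. its oscillation over $\mathcal T_N$ is eventually at most $N^{0.49}$. By (20), a.s. for infinitely many $k$ there is an $n\in\mathcal T_N$ with
$$|S_n(f_k)-Z_n|\ge\tfrac12\big(\kappa\lambda b_k\sqrt N-N^{0.49}\big).$$
Here $n\sim N$ and $b_n\le2b_k$. Letting $\lambda\uparrow\Lambda_0$ completes the proof of Theorem 2.2. ∎

### 5.5 Proof of Theorem 2.1

By Lemma 5.3(a), Fact 3 applies to $T\mathcal F$. Parts (i) and (ii) then follow from Theorem 2.2 with $b_n=\sqrt{\log\log n}$ for large $n$. Part (iii) is the case $b_n=1$. ∎

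### 5.6 Proof of Theorem 2.3

Theorem 2.2 and the Hartman–Wintner law give the upper bound. They also give the lower bound when $\Lambda(f)$ is $0$ or $\infty$.

Let $0<\Lambda(f)<\infty$. We must show that an upward oscillation of $S_n=S_n(f)$ occurs at times when $W_n=W_n(f)$ is nearly extreme. As in Section 5.4, infinitely many $k$ satisfy
$$\Delta_k(f)\sqrt{\log k}\ge\kappa\Lambda(f)\sqrt{\log\log k}.$$
For such a $k$, and $k^{5/3}\le N\le k^{1.7}$, put $\Omega_N'=\bigcap_{n\in\mathcal T_N}\Omega_n$ and
$$O_N=\Big\{\max_{n\in\mathcal T_N}(S_n-W_N)\ge\kappa\Delta_k(f)\sqrt{N\log N}-2\sqrt N\Big\},$$
with $\kappa$ as in (19). By (16) and Chebyshev's inequality, uniformly in $n\in\mathcal T_N$,
$$\mathbb P\big(\Omega_N'\cap\{|S_n-W_N|>2\sqrt N\}\big)=O((\log N)^{-2}).$$
Hence, outside an $\mathcal S$-measurable event of probability $O((\log N)^{-2})$, Proposition 5.7(b) holds and this probability, given $\mathcal S$, is at most $1/8$ for at least half of the $n$.

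Suppose in addition that $\mathbb P(\Omega_N'^{\,c}\mid\mathcal S)\le1/16$. The conditional law of $S_n-W_N$ is symmetric about $c_n$, so $|c_n|\le2\sqrt N$ for these $n$. By (19) and symmetry, $\mathbb P(O_N\mid\mathcal S)\ge1/16$. In either case, therefore,
$$\mathbb P(O_N\cup\Omega_N'^{\,c}\mid\mathcal S)\ge1/16\tag{21}$$
outside the exceptional event.

Fix $\epsilon>0$ and a dyadic step function $\varphi$ with $\|\varphi-Tf\|_2<\epsilon$. Put $W_n^\circ=\sqrt n\,\alpha_n(\varphi)$ and $\ell_N=\sqrt{2N\log\log N}$. Let $N$ run through the powers of a large integer $M$ in $[k^{5/3},k^{1.7}]$. The events
$$A_N=\{W_N^\circ-W^\circ_{N/M}\ge(\sigma(f)-2\epsilon)\ell_N\}$$
are independent. For large $k$, each belongs to the corresponding $\mathcal S$, by Proposition 5.7(a). Kolmogorov's lower exponential bound gives $\mathbb P(A_N)\ge(\log N)^{-\vartheta}$ for some $\vartheta<1$. The number of values of $N$ is of order $\log k$, so $\sum_N\mathbb P(A_N)\to\infty$.

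By (21), the events $E_N=A_N\cap(O_N\cup\Omega_N'^{\,c})$ satisfy $\mathbb P(E_N)\ge\mathbb P(A_N)/17$. The second moment inequality gives, for large $k$,
$$\mathbb P\Big(\bigcup_NE_N\Big)\ge\frac{\big(\sum_N\mathbb P(E_N)\big)^2}{\sum_{N,N'}\mathbb P(A_N\cap A_{N'})}\ge\frac1{300}.$$
Since a.s. $\Omega_n$ holds eventually, $A_N\cap O_N$ occurs infinitely often with positive probability.

If $M$ is large, the Hartman–Wintner law shows that a.s., for large $N$, $A_N$ implies $W_N\ge(\sigma(f)-5\epsilon)\ell_N$. So with positive probability
$$\limsup_nS_n/\ell_n\ge\sigma(f)-5\epsilon+\kappa\Lambda(f).$$
The upper limit is a.s. constant, by the Hewitt–Savage law. Let $\epsilon\to0$. ∎

### 5.7 Proof of Corollary 3.1

Let $A_n=\{\mathbf u:\lceil n\mathbf u\rceil/n\in A\}$ and $h=\mathbb 1_{A_n}-\mathbb 1_A$. Then
$$\overline{\mathbb G}_n(A)-\mathbb G_n(\mathbb 1_A)=\mathbb G_n(h)+\sqrt n\,\mathbb Ch.$$

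Round the coordinates one at a time. At step $j$, membership in $A$ can change only if $X$ lies in one of at most four grid intervals determined by $Y$. Treat the set $\{w<n^{-2/3}\}$ separately, and use Lemma 5.1(a) elsewhere. This gives, uniformly in $A$,
$$\mathbb C|h|=O(n^{-2/3}+n^{-1+\beta/3})=O(n^{-0.6}).$$
Since $\Pi_n\mathbb 1_{A_n}=\mathbb 1_{A_n}$, Lemma 5.1(b) yields $\omega_n(\mathcal A)=O(n^{-1/4})$. So Theorem 2.1 applies to $\mathbb G_n$.

By Sauer's lemma, the functions $h$ have polynomially many traces on the sample. The maximal inequality for finite classes, used twice, gives
$$\mathfrak r_n^2=O(\log n)\;\mathbb E\sup_h\frac1n\sum_i(\chi^{(d)}_i)^2h^2(\mathbf U_i)=O\big(n^{-1/2}(\log n)^{3/2}\big).$$
Proposition 5.5 with $\sigma=1/\log n$ and $q=2\log n$ now shows that $\sup_h|\mathbb G_n(h)|\to0$ a.s. ∎

### 5.8 Proof of Corollary 3.2

We have $\Pi_k^1\phi_k=0$. Under the density $\Pi_kc$, the function $\phi_k$ has second moment $1/4$ and conditional mean zero given $u_1$. By Lemmas 5.1(b) and 5.2(b), $\|\phi_k\|_*\ge1/2-O(k^{-1/4})$.

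Let $f=\sum_la_l\phi_{k_l}$, with summable $a_l>0$ and $k_{l+1}\ge k_l^2$. For $k=k_l$ we have $\Pi_{k'}f-\Pi_kf=a_l\phi_k+O(k^{-1/2})$ uniformly. Hence
$$\Delta_{k_l}(f)\ge a_l/2-O(k_l^{-1/4}).\tag{22}$$

(i) For $k_l\le n<k_{l+1}$, we have $|f_a-\Pi_nf_a|=O(2^{-al}+k_{l-1}/n)$. So $\omega_n(f_a)=O((\log n)^{-a})$. By (22) and $\Delta_k\le\omega_k+\omega_{k'}$, this order is attained along a subsequence. Apply Theorem 2.3 when $a\ge1/2$, and Theorem 2.2 with $b_n=(\log n)^{1/2-a}$ when $a<1/2$. Asymptotic normality for $a>7/16$ follows from (16).

(ii) By Lemma 5.1(b), $\|\Pi_n(f-f')\|_2\le\|f-f'\|_2+O(n^{-1/4})$. Since $\mathcal F$ is totally bounded, $\omega_n(\mathcal F)\to0$. The first claim follows from (15) and Fact 3.

For the second claim, take $a_l=2^{-l}$. Choose $k_l$ so large that (22) gives $\Delta_{k_l}(f)\ge2^{-l}/3\ge1/\log k_l$, and that $b_n\le4^{-l}\sqrt{\log n}$ for all $n\ge k_l$. By (20), a.s. for infinitely many $l$ there is an $n\ge k_l$ with $|\mathbb G_n(f)|\ge\kappa2^lb_n$. ∎

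## References

Berghaus, B., Bücher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, **23**, 743–772.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bouzebda, S. and Zari, T. (2008). Strong approximation of empirical copula processes by Gaussian processes. Preprint hal-00340276v1; arXiv:0811.3330.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B*, **34**, 187–220.

Deheuvels, P. (1998). On the approximation of quantile processes by Kiefer processes. *J. Theoret. Probab.*, **11**, 997–1018.

Dudley, R. M. and Philipp, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete*, **62**, 509–552.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.*, **18**, 38–62.

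James, B. R. (1975). A functional law of the iterated logarithm for weighted empirical distributions. *Ann. Probab.*, **3**, 762–772.

Klein, T., Ma, Y. and Privault, N. (2006). Convex concentration inequalities and forward-backward stochastic calculus. *Electron. J. Probab.*, **11**, 486–512.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, **33**, 1060–1077.

Lai, T. L. (1975). On Chernoff–Savage statistics and sequential rank tests. *Ann. Statist.*, **3**, 825–845.

Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, **109**, 101–104.

Mainik, G. (2015). Risk aggregation with empirical margins: Latin hypercubes, empirical copulas, and convergence of sum distributions. *J. Multivariate Anal.*, **141**, 197–216.

Radulović, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, **23**, 3346–3384.

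Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.*, **80**, 191–219.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, **18**, 764–782.

Sen, P. K. (1981). *Sequential Nonparametrics*. Wiley, New York.

Sen, P. K. and Ghosh, M. (1974). Some invariance principles for rank statistics for testing independence. *Z. Wahrsch. Verw. Gebiete*, **29**, 93–107.

Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.*, **12**, 361–379.

Talagrand, M. (2005). *The Generic Chaining*. Springer, Berlin.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes Monogr. Ser.*, **55**, 234–252.
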